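\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\PT}{\mathcal P(\Theta)}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\dHe}{d_{\mathrm H}}
\newcommand{\tB}{\hat\theta^{\mathrm B}_n}
\newcommand{\tR}{\hat\theta^{\mathrm R}_n}
\newcommand{\ts}{\hat\theta^{*}}

\title{Exact minimaxity of Bayes empirical Bayes procedures\\ with a Dirichlet process prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard Bayesian approach to empirical Bayes places a Dirichlet process prior on the mixing distribution. Its known frequentist guarantees exceed the minimax benchmarks by powers of $\log n$. We prove that, for Poisson and Gaussian mixtures over a compact interval, the procedure is asymptotically minimax, including the leading constant. For every fixed strength parameter and every positive Lipschitz base density, its maximum regret and the minimax regret are both $(\kappa/2+o(1))\,n^{-1}(\log n/\log\log n)^2$. Here $\kappa=h$ for Poisson means in $[h_0,h]\subset(0,\infty)$, and $\kappa=1$ for Gaussian means. The estimate of the marginal density is likewise asymptotically minimax in squared Hellinger distance. We also find the first-order risk at every mixing distribution with infinite support, and show that the Poisson procedure merges with Robbins' method faster than either approaches the oracle. The proofs rest on a description of the canonical moments of the Dirichlet process, which yields a sharp doubling inequality for the prior.
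\end{abstract}

\noindent\textbf{\textit{Keywords:}} canonical moments; Dirichlet process prior; empirical Bayes; frequentist merging; minimax regret; posterior contraction

\section{Introduction}

\subsection{Background and motivations}

Let $Y_1,\dots,Y_n$ be independent, with $Y_i$ having density $k(\cdot\mid\theta_i)$, where $k$ is the Poisson kernel or the $N(\theta,1)$ kernel. Suppose that the means $\theta_i$ are drawn independently from $G$, and write $p_G=\int k(\cdot\mid\theta)G(d\theta)$. Mean squared error is then minimized by the rule
\begin{equation}\label{rule}
\hat\theta_G(y)=(y+1)\frac{p_G(y+1)}{p_G(y)}\quad\text{(Poisson)},\qquad
\hat\theta_G(y)=y+\frac{p_G'(y)}{p_G(y)}\quad\text{(Gaussian)}.
\end{equation}
Empirical Bayes \citep{Rob56} learns this rule from the data. If $G^*$ is the true mixing distribution and $\ts=\hat\theta_{G^*}$ is the oracle rule, a rule $\hat\theta$ is judged by
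\[
\Reg(\hat\theta,G^*)=\int\{\hat\theta(y)-\ts(y)\}^2p_{G^*}(y)\,dy,
\]
where integrals in $y$ are sums in the Poisson case. Set
\[
K_n=\frac{\log n}{\log\log n}.
\]
For mixing distributions on a compact interval, the minimax regret has order $K_n^2/n$. The lower bounds are due to \citet{PW21}. In the Poisson model the order is attained by Robbins' method \citep{BGR13,PW21} and by minimum distance methods \citep{JPW25}. In the Gaussian model, \citet{CW26} attain it with the Le Cam--Birg\'e estimator, and show that the minimax squared Hellinger risk has order $K_n/n$.

Bayes empirical Bayes \citep{DL81} assigns a prior to $G$, most often a Dirichlet process \citep{Fer73,Ant74}. The guarantees for this procedure are weaker. For Gaussian mixtures, \citet{GV01} obtained the squared Hellinger rate $(\log n)^2/n$. \citet{IK26} extended it to fixed means, and bounded the excess root mean squared error by a multiple of $(\log n)^{5/2}/\sqrt n$. For Poisson mixtures, \citet{FF26} obtained the squared Hellinger rate $(\log n)^2/n$ and the regret bound $(\log n)^3/(n\log\log n)$. They used the Dirichlet process procedure as the benchmark for a quasi-Bayes procedure, and raised the question of the sharpness of their rates. \citet{CTHP26} proved the bound $K_n^2(\log n)/n$ for a finite Dirichlet prior that depends on $n$. They also showed, nonconstructively, that for each $n$ some prior attains the minimax regret.

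The posterior contraction arguments in these works use a lower bound for the prior mass of a small ball around $p_{G^*}$. That bound costs $\log n$ for each of about $K_n$ parameters. It leaves open whether the loss belongs to the proofs or to the Dirichlet process, which is not tuned to the kernel, the loss or the sample size.

\subsection{Preview of our contributions}

We show that in one dimension there is no loss, even in the constant. The Dirichlet process procedure is asymptotically minimax for regret and for squared Hellinger distance, and the Dirichlet process is an asymptotically least favorable prior (Theorem~\ref{minimax}).

This follows from an analysis at each $G^*$. We define an effective dimension $m_n(G^*)$, which is at most $(1+o(1))K_n$. The regret is bounded by a multiple of $m_n^2/n$ for all $n$ and $G^*$, and we find its leading term whenever $m_n\to\infty$ (Theorem~\ref{risk}).

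We then return to the merging question of \citet{FF26}. Their Bayes and quasi-Bayes rules merge at the rate at which the slower one is shown to approach the oracle. We prove that the Bayes rule merges in a stronger sense with Robbins' rule: the squared distance between the two is negligible compared with the regret of either (Theorem~\ref{merge}).

The main step is to compare the prior masses of two concentric balls without estimating either. \citet[Theorem~2.4]{GGV00} showed that such ratios can remove logarithmic factors. We obtain the ratios from the law of the canonical moments of the Dirichlet process. This part builds on the matrix model of \citet{KN04} and on \citet{NTT26}, who identified the spectral measures of high-temperature classical beta ensembles as Dirichlet processes with particular base measures. We reach general base measures by tilting the matrix model with a potential, a device also used by \citet{Spo20}.

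\subsection{Organization of the paper}

Section~\ref{main} states four propositions on the prior and the posterior, and deduces the theorems from them. Section~\ref{illus} works out three examples, and Section~\ref{concl} discusses the assumptions. The propositions are proved in Appendices~\ref{appA} and~\ref{appB}.

\section{Exact minimaxity of Bayes empirical Bayes procedures}\label{main}

\subsection{The setting and the effective dimension}

Let $\Theta=[h_0,h]$ with $0<h_0<h<\infty$, and let $\ell=h-h_0$. For the Gaussian kernel, $h_0>0$ can always be arranged by a translation. The prior is $\Pi=\mathrm{DP}(c,H)$, where $c>0$ and $H$ is a probability measure on $\Theta$ with a strictly positive Lipschitz density $\eta$. As in \citet{FF26}, the procedure is
\[
\hat G_n=\int G\,\Pi(dG\mid Y_{1:n}),\qquad \tB=\hat\theta_{\hat G_n}.
\]
The data are i.i.d.\ from $p^*=p_{G^*}$, for an arbitrary $G^*\in\PT$, and $\E$ and $o_P$ refer to this law. The letter $C$ denotes positive constants that depend only on the kernel, $\Theta$, $c$ and $H$, and that may change from one occurrence to the next.

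We write $\dHe^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The inner product and norm of $L^2(p^*)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Put
\[
L_G=p_G/p^*-1,\qquad \B(t)=\{G\in\PT:\sqrt n\|L_G\|\le t\}.
\]
Thus $\|L_G\|^2$ is the $\chi^2$ divergence, which dominates $\dHe^2(p_G,p^*)$, and $\B(t)$ is convex.

For $j\ge1$, consider the monic polynomials $\pi$ of degree $j$ whose zeros all lie in $\Theta$. Let $A_j(G)$ be the minimum of $\int|\pi|\,dG$ over those that are nonnegative on $\Theta$, and let $B_j(G)$ be the minimum over those that are nonpositive on $\Theta$. Set
\[
e_j=\min(A_j,B_j),\qquad R_j=A_j+B_j.
\]
With $M_j=\int\theta^jG^*(d\theta)$, let $s_j=\sqrt{j!M_j}$ for the Poisson kernel and $s_j=\sqrt{j!}$ for the Gaussian kernel. The \emph{effective dimension} is
\begin{equation}\label{dim}
m=m_n(G^*)=\min\{j\ge1:\ e_j(G^*)\le s_j/\sqrt n\}.
\end{equation}
Informally, $s_j/\sqrt n$ is the noise level of the $j$th moment, and $e_j$ is the room left to that moment by the lower ones.

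Multiplying $\pi$ by $\theta-h_0$ and by $\theta-h$ gives the first two inequalities below. The others follow from $h_0\le M_j/M_{j-1}\le h$ and $j!/(j-l)!\ge(j/e)^l$:
\begin{equation}\label{basic}
e_{j+1}\le R_{j+1}\le\ell e_j,\qquad (\sqrt j/C)^l\le s_j/s_{j-l}\le(C\sqrt j)^l\quad(0\le l\le j).
\end{equation}
Since $e_j\le\ell^j$, Stirling's formula gives
\begin{equation}\label{mK}
\sup_{G^*}m_n(G^*)\le(1+o(1))K_n.
\end{equation}
For fixed $G^*$, we have $m_n\to\infty$ if and only if $G^*$ has infinite support.

\subsection{The prior distribution}

We use the following classical facts \citep[Chapters~1--2]{DS97}. The first $j$ moments of $G$ form an interior point of the moment space of $\Theta$ if and only if $e_j(G)>0$. Suppose that $j=1$ or $e_{j-1}(G)>0$. Among measures with the same first $j-1$ moments as $G$, the $j$th moment fills an interval of length $R_j(G)$, and that of $G$ lies at distance $A_j(G)$ from the left endpoint. The \emph{canonical moments} $u_j=A_j/R_j$ satisfy
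\begin{equation}\label{range}
R_j=\ell^j\prod_{i<j}u_i(1-u_i).
\end{equation}
The map from $(u_1,\dots,u_k)\in(0,1)^k$ to the first $k$ moments is a diffeomorphism onto the interior of the moment space, with Jacobian $\prod_{j\le k}R_j$.

Let $\beta_j$ be the $\mathrm{Beta}(c+1,c+1)$ density for odd $j$, and the $\mathrm{Beta}(c,c+2)$ density for even $j$.

\begin{prp}\label{canon}
Under $\Pi$, for every $k\ge1$, the vector $(u_1,\dots,u_k)$ has a density $g_k(u)\prod_{j\le k}\beta_j(u_j)$, where $g_k>0$ and
\begin{equation}\label{holder}
|\log g_k(u)-\log g_k(u')|\le C\sum_{j\le k}|u_j-u_j'|^{1/4}.
\end{equation}
In particular, the conditional density of $u_j$ given $u_1,\dots,u_{j-1}$ lies between $\beta_j/C$ and $C\beta_j$.
\end{prp}

See Appendix~\ref{pf:canon} for the proof. The constant does not depend on $k$. This allows us to show that, around any $G^*$, prior mass grows with the radius essentially no faster than Lebesgue measure in $\mathbb R^m$.

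\begin{prp}\label{double}
Let $n\ge1$, $G^*\in\PT$ and $t\ge2$. Put $\Lambda=\sqrt m+\log t$ and $\Xi=\Lambda^2/\log(m+1)$.
\begin{itemize}
\item[a)] For $0<r\le t$, we have $\Pi(\B(t))\le e^{C\Xi}(t/r)^m\,\Pi(\B(r+1))$.
\item[b)] For $m\le J\le2m$, we have $\int_{\B(t)}\{\sqrt n\,e_J(G)/s_m\}^{-c/2}\,\Pi(dG)\le e^{C(m+\Xi)}\Pi(\B(t))$.
\end{itemize}
\end{prp}

See Appendix~\ref{pf:double} for the proof. When $t$ is at most a power of $m$, the error $\Xi$ is $o(m)$. This is the precision needed for exact constants.

\subsection{The posterior distribution}

\begin{prp}\label{contract}
For all $n\ge1$, $G^*\in\PT$ and $t\ge C\sqrt m$,
\[
\E\,\Pi(\sqrt n\|L_G\|>t\mid Y_{1:n})\le e^{-t^2/C}.
\]
\end{prp}

See Appendix~\ref{pf:contract} for the proof. Integration in $t$ and Jensen's inequality give
\begin{equation}\label{fourth}
\E\|L_{\hat G_n}\|^4\le\E\int\|L_G\|^4\,\Pi(dG\mid Y_{1:n})\le C(m/n)^2.
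\end{equation}

To describe the posterior at this scale, expand the kernel at $\theta=0$:
\[
L_G=\sum_{j\ge1}\Delta_j\psi_j,\qquad \Delta_j=\int\theta^j\,d(G-G^*),\qquad \psi_j=\frac{\partial_\theta^jk(\cdot\mid0)}{j!\,p^*}.
\]
Let $L_{G,k}=\sum_{j\le k}\Delta_j\psi_j$. It belongs to $E_k=\mathrm{span}(\psi_1,\dots,\psi_k)$, a $k$-dimensional space of centered functions in $L^2(p^*)$. Define $\hat L_k\in E_k$ by
\[
\langle\hat L_k,f\rangle=\frac1n\sum_{i=1}^nf(Y_i),\qquad f\in E_k.
\]

\begin{prp}\label{bvm}
Let $G^*$, which may depend on $n$, be such that $m\to\infty$. Put $d=\lceil m/\sqrt{\log m}\rceil$, $I=m-d$ and $J=m+d$. Let $X_G$ be the orthogonal projection of $L_{G,J}$ on $E_I$. Then:
\begin{itemize}
\item[a)] the total variation distance between the posterior law of $\sqrt n(X_G-\hat L_I)$ and the standard Gaussian law on $E_I$ is $o_P(1)$;
\item[b)] $\int\|L_G-X_G\|^2\,\Pi(dG\mid Y_{1:n})=o_P(m/n)$;
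\item[c)] $\|L_{\hat G_n}-\hat L_I\|^2=o_P(m/n)$.
\end{itemize}
\end{prp}

See Appendix~\ref{pf:bvm} for the proof.

\subsection{Regret and minimaxity}

Let $\D f(y)=\ts(y)\{f(y+1)-f(y)\}$ for the Poisson kernel, and $\D f=f'$ for the Gaussian kernel. By \eqref{rule}, $(1+L_G)(\hat\theta_G-\ts)=\D L_G$. Since $|\hat\theta_G-\ts|\le h$,
\begin{equation}\label{linear}
\|\hat\theta_G-\ts-\D L_G\|\le h\|L_G\|.
\end{equation}
Let $T_k=\sum_{y=1}^ky\,\ts(y-1)$ for the Poisson kernel, and $T_k=k^2/2$ for the Gaussian kernel.

\begin{lem}\label{bern}
For $f\in E_k$ we have $\|\D f\|\le C\sqrt k\|f\|$. If $f_1,\dots,f_k$ is an orthonormal basis of $E_k$, then $\big|\sum_i\|\D f_i\|^2-T_k\big|\le Ck^{3/2}$.
\end{lem}

\begin{proof}
It suffices to prove both claims for a space that contains $E_k$ with codimension one.

For the Poisson kernel, take the functions vanishing outside $\{0,\dots,k\}$. The first claim follows from $p^*(y)\ts(y)^2=(y+1)\ts(y)p^*(y+1)$. The same identity shows that the normalized indicator $f$ of $\{y\}$ has $\|\D f\|^2=\ts(y)^2+y\ts(y-1)$, which gives the second.

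For the Gaussian kernel we follow \citet[Lemma~9]{CW26}. Let $\varphi$ be the standard normal density, and take the functions $f=P\varphi/p^*$ with $P$ a polynomial of degree at most $k$. Then $\|f\|$ is the norm of $P$ in $L^2(w)$, where $w=\varphi^2/p^*$, and $\D f=(P'-\ts P)\varphi/p^*$. Let $P_j$ be the orthonormal polynomials of $w$, and let $a_j=\int yP_jP_{j-1}w>0$. Since $-w'/w=y+\ts$, integration by parts gives $\int P_j'Qw=\int P_jQ(y+\ts)w$ whenever $\deg Q<j$. Hence $P_j'-a_jP_{j-1}$ has norm at most $h$. Comparing leading coefficients gives $\int P_j'P_{j-1}w=j/a_j$, so $|a_j-\sqrt j|\le h$. Both claims follow.
\end{proof}

\begin{thm}\label{risk}
\begin{itemize}
\item[a)] For all $n\ge1$ and $G^*\in\PT$,
\[
\E\,\dHe^2(p_{\hat G_n},p^*)\le C\frac{m}{n},\qquad \E\,\Reg(\tB,G^*)\le C\frac{m^2}{n}.
\]
\item[b)] If $G^*$, which may depend on $n$, is such that $m\to\infty$, then, in $L^1$,
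\[
\frac nm\,\dHe^2(p_{\hat G_n},p^*)\to\frac14,\qquad \frac{n\,\Reg(\tB,G^*)-T_m}{m^2}\to0.
\]
\end{itemize}
\end{thm}

In the Poisson model, $\ts(y)$ is a ratio of consecutive moments of $e^{-\theta}G^*(d\theta)$. For fixed $G^*$ it therefore increases to the right endpoint $h^*$ of the support, and $T_m\sim h^*m^2/2$.

\begin{proof}
Apply Lemma~\ref{envelope} with $b=\max(\|L_G\|,n^{-1/2})$ and $d=m$. Together with Lemma~\ref{bern}, it gives $\|\D L_G\|\le C\sqrt m\,b$. By \eqref{linear},
\[
\Reg(\hat\theta_G,G^*)\le Cm(\|L_G\|^2+1/n)\qquad\text{for every }G\in\PT.
\]
With \eqref{fourth}, this proves a). It also shows that the sequences in b) are bounded in $L^2$, so it suffices to prove convergence in probability.

By Proposition~\ref{bvm}c), Lemma~\ref{bern} and \eqref{trunc}, we have $\|\D(L_{\hat G_n}-\hat L_I)\|=o_P(m/\sqrt n)$. Thus \eqref{linear} and \eqref{fourth} give
\begin{equation}\label{expansion}
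\|\tB-\ts-\D\hat L_I\|=o_P(m/\sqrt n).
\end{equation}
The variable $n\|\D\hat L_I\|^2$ has mean $T_m+o(m^2)$ by Lemma~\ref{bern}, and variance $O(m^3)$ by Lemma~\ref{lan}c). This proves the second limit. In the same way, $n\|\hat L_I\|^2=m+o_P(m)$. The first limit now follows from Proposition~\ref{bvm}c) and Lemma~\ref{lan}b).
\end{proof}

The next theorem is our main result.

\begin{thm}\label{minimax}
Let $\kappa=h$ for the Poisson kernel and $\kappa=1$ for the Gaussian kernel. As $n\to\infty$,
\begin{gather*}
\sup_{G^*\in\PT}\E\,\Reg(\tB,G^*)\ \sim\ \inf_{\hat\theta}\sup_{G^*\in\PT}\E\,\Reg(\hat\theta,G^*)\ \sim\ \frac{\kappa}{2n}\Big(\frac{\log n}{\log\log n}\Big)^2,\\
\sup_{G^*\in\PT}\E\,\dHe^2(p_{\hat G_n},p_{G^*})\ \sim\ \inf_{\hat p}\sup_{G^*\in\PT}\E\,\dHe^2(\hat p,p_{G^*})\ \sim\ \frac1{4n}\,\frac{\log n}{\log\log n}.
\end{gather*}
The infima are over all rules and all density estimates based on $Y_{1:n}$. The Bayes risks under $\Pi$ have the same asymptotics.
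\end{thm}

\begin{proof}
For the upper bounds, choose $G^*$, depending on $n$, that nearly attains the supremum. Every subsequence has a further subsequence along which $m$ is bounded or tends to infinity. Apply the corresponding part of Theorem~\ref{risk}, together with \eqref{mK} and $T_m\le\kappa m(m+1)/2$.

For the lower bounds, draw $G^*$ from $\Pi$. Almost surely its support is $\Theta$. By \eqref{range} and Proposition~\ref{canon}, the nonnegative variable $\log\{\ell^j/e_j(G^*)\}$ has mean at most $Cj$. Take $j=\lfloor(1-\epsilon)K_n\rfloor$. By \eqref{basic}, $\min_{i\le j}e_i(G^*)\ge n^{-o(1)}$ in $\Pi$-probability, whereas $\max_{i\le j}s_i\le n^{(1-\epsilon)/2+o(1)}$. Hence $m_n(G^*)/K_n\to1$ in $\Pi$-probability.

For each $y$, the value $a=\tB(y)$ minimizes $\int\{a-\hat\theta_G(y)\}^2p_G(y)\,\Pi(dG\mid Y_{1:n})$. So $\tB$ is the Bayes rule for the regret, and the minimax regret is at least $\int\E\,\Reg(\tB,G^*)\,\Pi(dG^*)$. By Theorem~\ref{risk}b) and Fatou's lemma, this is at least $(\kappa/2-o(1))K_n^2/n$.

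For the Hellinger loss, fix $G^*$ with infinite support and fix $\epsilon>0$. By Propositions~\ref{contract} and~\ref{bvm}b) and Lemma~\ref{lan}b), the function $2\sqrt n(\sqrt{p_G/p^*}-1)$ is within $\epsilon\sqrt m$ of $\sqrt nX_G$ with posterior probability $1-o_P(1)$. By Proposition~\ref{bvm}a) and Anderson's inequality, the posterior probability that $\sqrt nX_G$ lies in a ball of radius $(1-\epsilon)\sqrt m$ is $o_P(1)$, uniformly in the center. Therefore
\[
\inf_p\int\dHe^2(p,p_G)\,\Pi(dG\mid Y_{1:n})\ge(1-o_P(1))\frac m{4n}.
\]
Averaging the left side over the data and over $G^*\sim\Pi$ gives the Bayes risk, and Fatou's lemma completes the proof.
\end{proof}

The posterior mean of $\theta_i$ given all the data equals $\hat\theta^{\mathrm B}_{n-1}(Y_i)$, with the rule computed from the other observations \citep{Dat91}. So Theorem~\ref{minimax} also covers the fully Bayesian estimate of $(\theta_1,\dots,\theta_n)$. Its maximum total excess risk is $(\kappa/2+o(1))K_n^2$, which is asymptotically minimax.

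\subsection{Merging of Bayes empirical Bayes and Robbins' method}

In the Poisson model, let $N_y$ be the number of observations equal to $y$. Robbins' rule, truncated at $h$, is $\tR(y)=\min\{h,(y+1)N_{y+1}/N_y\}$, with $\tR(y)=h$ if $N_y=0$.

\begin{thm}\label{merge}
Consider the Poisson kernel and a fixed $G^*$ with $m_n\sim K_n$. This holds, for instance, if $G^*$ has a nonzero absolutely continuous part. Then $\Reg(\tB,G^*)$ and $\Reg(\tR,G^*)$ both equal $(h^*/2+o_P(1))K_n^2/n$, while
\[
\sum_{y\ge0}\{\tB(y)-\tR(y)\}^2p^*(y)=o_P(K_n^2/n).
\]
\end{thm}

\begin{proof}
The sufficient condition is verified in Section~\ref{illus}. By Theorem~\ref{risk}b), it remains to prove the display.

Put $q(y)=N_y/\{np^*(y)\}$. The space $E_I$ consists of the centered functions vanishing outside $\{0,\dots,I\}$, so $\hat L_I-q$ is constant on that set. For $y<I$ with $N_y>0$,
\[
(y+1)N_{y+1}/N_y-\ts(y)=\D\hat L_I(y)/q(y).
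\]
By \eqref{counts}, $\E\sum_{y\le I}\{q(y)-1\}^2\le\sum_{y\le I}\{np^*(y)\}^{-1}\to0$. Truncation at $h$ cannot increase the distance from $\tB(y)$. Hence, by \eqref{expansion}, the terms with $y<I$ contribute $o_P(K_n^2/n)$.

On $\{y\ge I\}$, the norm of $\D\hat L_I$ is at most $h\|\hat L_I\|$. By \eqref{expansion}, the norm of $\tB-\ts$ on this set is $o_P(K_n/\sqrt n)$. Next, $(y+1)N_{y+1}-\ts(y)N_y$ has mean zero and variance at most $C(y+1)np^*(y)$, and the event $q(y)<1/2$ has probability at most $4/\{np^*(y)\}$. Therefore
\[
\E\{\tR(y)-\ts(y)\}^2p^*(y)\le C\min\{(y+1)/n,\ p^*(y)\}.
\]
For $\epsilon\in(0,1)$, the sum over $I\le y\le(1+\epsilon)K_n$ is at most $C(\epsilon+o(1))K_n^2/n$. The sum over larger $y$ is $o(1/n)$, because $p^*(y)\le h^y/y!$.
\end{proof}

\citet{LT84} proved a related equivalence, at fixed $y$, between the maximum likelihood estimate of $p^*(y)$ and the empirical frequency. Theorem~\ref{merge} concerns counts of order $K_n$, which carry the regret.

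\section{Illustrations}\label{illus}

\paragraph{Absolutely continuous mixing distributions.} Suppose that $G^*$ dominates a positive multiple of Lebesgue measure on a set $S$ of positive measure. The integral $\int_S\log|\theta-x|\,d\theta$ is bounded below uniformly in $x\in\Theta$. By Jensen's inequality, $e_j(G^*)\ge a^j$ for some $a>0$, and so $m_n\sim K_n$. For the mixing distributions in the regret analysis of \citet{FF26}, the expected Poisson regret is thus $(h^*/2+o(1))K_n^2/n$. This is smaller than their bound by a factor of order $\log n\log\log n$. The constant involves the true endpoint $h^*$ even when the prior extends beyond it.

\paragraph{Finite mixtures.} If $G^*$ has at most $k$ atoms, then $e_{2k}(G^*)=0$ and $m_n\le2k$. The squared Hellinger risk is at most $Ck/n$ and the expected regret is at most $Ck^2/n$, uniformly in the positions and weights of the atoms. Related adaptation results are given by \citet{ZV26} for maximum likelihood, and by \citet{Asc26} for the mixing measure under a Dirichlet process prior.

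\paragraph{An intermediate case.} Let $G^*=\sum_{i\ge1}2^{-i}\delta_{x_i}$ with $x_i=h_0+\ell2^{-i}$. The polynomial $\prod_{i\le j}(\theta-x_i)^2$ gives $e_{2j}\le\ell^{2j}2^{-j(j+1)}$. Given any $j$ zeros, one of the first $j+1$ atoms is at distance at least $\ell2^{-j-2}$ from all of them, so $e_j\ge2^{-j-1}(\ell2^{-j-2})^j$. Hence $m_n\asymp\sqrt{\log n}$, and the expected regret has exact order $(\log n)/n$.

\section{Concluding remarks}\label{concl}

Neither $c$ nor $H$ appears in the leading terms of Theorem~\ref{risk}b). In this sense the choice of fixed hyperparameters matters only at second order. The expansions are in the slowly growing quantity $m_n$, so we do not propose them as numerical approximations at practical sample sizes.

Our assumptions on $G^*$ are weaker than those in the regret analysis of \citet{FF26}. On the other hand, we require the base density to be Lipschitz where they require continuity. This is used only in Proposition~\ref{canon}. Like them, we keep the Poisson means away from zero and assume i.i.d.\ sampling.

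Canonical moments are a one-dimensional tool, and we make no claim about multidimensional mixtures, unknown variances or unbounded supports. Nor do we address the rate of the quasi-Bayes procedure. Expansion \eqref{expansion} identifies the linear statistic that any fast approximation must reproduce in order to agree with the Bayes procedure to first order.

\appendix

\section{Proofs: the prior distribution}\label{appA}

\subsection{Auxiliary lemmas}

Write $\psi_{j,\theta}=\partial_\theta^jk(\cdot\mid\theta)/(j!\,p^*)$.

\begin{lem}\label{kernel}
Let $j\ge1$.
\begin{itemize}
\item[a)] For $\theta\in[0,h]$, we have $\|\psi_{j,\theta}\|\le e^{C\sqrt j}/s_j$.
\item[b)] If $\pi$ is monic of degree $j$ with all zeros in $[0,h]$, there is a polynomial $\tilde\pi$ such that $\int\tilde\pi(y)k(y\mid\theta)\,dy=\pi(\theta)$ and $\|\tilde\pi\|\le e^{C\sqrt j}s_j$.
\end{itemize}
\end{lem}

\begin{proof}
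Since $\binom{j+l}l\le2^l(j^l+l^l)/l!$, for bounded $a\ge0$ we have
\begin{equation}\label{bessel}
\sum_{l\ge0}\binom{j+l}l\frac{a^l}{l!}\le e^{C\sqrt j}.
\end{equation}
In b), the coefficient of $\theta^{j-l}$ is at most $(jh)^l/l!$ in modulus. By \eqref{basic}, it is therefore enough to treat $\pi=\theta^j$.

\emph{Gaussian kernel.} Jensen's inequality gives $p^*(y)\ge\varphi(y-M_1)/C$, so that $\varphi(y-\theta)^2/p^*(y)\le C\varphi(y-2\theta+M_1)$. For the monic Hermite polynomials and a standard normal $Z$,
\[
E\,\mathrm{He}_j(Z+a)^2=j!\sum_{l\le j}\binom jl\frac{a^{2l}}{l!}.
\]
Now use \eqref{bessel}, with $\partial^j_\theta k(y\mid\theta)=\mathrm{He}_j(y-\theta)\varphi(y-\theta)$ for a) and $\tilde\pi=\mathrm{He}_j$ for b).

\emph{Poisson kernel.} Here $e^{-h}M_y/y!\le p^*(y)\le M_y/y!$. For b), take $\tilde\pi(y)=y(y-1)\cdots(y-j+1)$. Then $\|\tilde\pi\|^2\le s_j^2\sum_l\binom{j+l}lh^l/l!$. For a), the squared norm of $\partial_\theta^j(\theta^y/y!)/(j!\,p^*)$ is at most $Cs_j^{-2}\sum_l\binom{j+l}l(h^2/h_0)^l/l!$. By Leibniz' rule, restoring the factor $e^{-\theta}$ multiplies the bound on the norm by at most $\sum_{l\le j}s_j/(l!\,s_{j-l})\le e^{C\sqrt j}$.
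\end{proof}

By a), the expansion $k(\cdot\mid\theta)/p^*=\sum_{j\ge0}\theta^j\psi_j$ converges in $L^2(p^*)$. Hence $\langle\tilde\pi,\psi_j\rangle$ is the coefficient of $\theta^j$ in $\pi$. In particular the $\psi_j$, $j\ge1$, are centered and linearly independent. For $\pi$ as in b) and $k\ge j$, we get
\begin{equation}\label{dual}
\Big|\int\pi\,d(G-G^*)\Big|\le e^{C\sqrt j}s_j\min(\|L_G\|,\|L_{G,k}\|).
\end{equation}

The next two lemmas use Newton interpolation, in the spirit of the moment comparisons of \citet{WY20}. If $\pi$ has zeros $x_1,\dots,x_j\in\Theta$ and $\pi_i=\prod_{a\le i}(\theta-x_a)$, then for smooth $f$,
\begin{equation}\label{newton}
f(\theta)=\sum_{i<j}f[x_1,\dots,x_{i+1}]\,\pi_i(\theta)+f[x_1,\dots,x_j,\theta]\,\pi(\theta).
\end{equation}
A divided difference of order $i$ is an average of $f^{(i)}/i!$ over $\Theta$, with weights that depend only on the nodes.

\begin{lem}\label{fiber}
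If $G,G'\in\PT$ have the same first $j-1$ moments, then
\[
\sqrt n\|L_G-L_{G'}\|\le D_j(G):=\sqrt n\,e^{C\sqrt j}R_j(G)/s_j.
\]
\end{lem}

\begin{proof}
Let $\pi$ attain $A_j(G)$. The $j$th moment of $G'$ exceeds that of $G$ by at most $B_j(G)$, so $\int\pi\,d(G+G')\le2R_j(G)$. Apply \eqref{newton} to $f(\theta)=k(\cdot\mid\theta)/p^*$ and integrate against $G-G'$. Only the last term remains, and Lemma~\ref{kernel}a) bounds it.
\end{proof}

\begin{lem}\label{envelope}
Let $b\ge n^{-1/2}$. Suppose that $\|L_G\|\le b$, or that $\|L_{G,k}\|\le b$ for some $k\ge m$. Then $|\Delta_j|\le b\delta_j$ for all $j\ge1$, where
\[
\delta_j=e^{C\sqrt m}s_j\quad(j\le m),\qquad \delta_{m+l}=\delta_m\binom{m+l}lh^l\quad(l\ge1).
\]
Moreover, $\delta_j\|\psi_j\|\le e^{C\sqrt m}$ for $j\le m$, and for all $l,d\ge1$,
\begin{equation}\label{tail}
\delta_{m+l}\|\psi_{m+l}\|\le e^{C\sqrt m}\frac{C^l}{\sqrt{l!}}\binom{m+l}l^{1/2},\qquad
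\sum_{j>m+d}\sqrt j\,\delta_j\|\psi_j\|\le\frac{C^{m+d}}{\sqrt{d!}}.
\end{equation}
\end{lem}

\begin{proof}
For $j\le m$, use \eqref{dual}. For $j=m+l$, apply \eqref{newton} to $\theta^j$, with $\pi$ attaining $e_m(G^*)$. Since $\pi$ has constant sign, \eqref{dim} and \eqref{dual} give $\int|\pi|\,d(G+G^*)\le3be^{C\sqrt m}s_m$. Thus
\[
|\Delta_{m+l}|\le be^{C\sqrt m}\sum_{a=0}^{m-1}\binom{m+l}{m-a}h^{l+a}s_{m-a}.
\]
Now use $\binom{m+l}{m-a}\le\binom{m+l}lm^a/a!$ and $s_{m-a}\le(C/\sqrt m)^as_m$. The remaining bounds follow from Lemma~\ref{kernel}a), the inequality $(s_{m+l}/s_m)^2\ge C^{-l}\,l!\binom{m+l}l$, and $\binom{m+l}l\le2^{m+l}$.
\end{proof}

\begin{lem}\label{beta}
Let $\beta\in\{\beta_1,\beta_2\}$, and let $U,U'\subset[0,1]$ be intervals, with $|U|>0$. If both lie in an interval of length $a|U|$, where $a\ge2$, then $\beta(U')\le a^C\beta(U)$. Also,
\[
\int_U\min(u,1-u)^{-c/2}\beta(u)\,du\le C|U|^{-c/2}\beta(U).
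\]
\end{lem}

\begin{proof}
For $p,q>0$, the integral $\int_Uu^{p-1}(1-u)^{q-1}du$ is comparable to $|U|(\sup U)^{p-1}(1-\inf U)^{q-1}$, with constants depending on $p$ and $q$. Both claims follow, because $\sup U$ and $1-\inf U$ are at least $|U|$, and the parameters of $\beta$ are at least $c$.
\end{proof}

\subsection{Proof of Proposition~\ref{canon}}\label{pf:canon}

Canonical moments are invariant under increasing affine maps, so take $\Theta=[0,1]$. We use the following theorem of \citet{KN04}; see \citet{GR10} for the language of canonical moments. Fix $N$, and let $c_i=c(N-i)/N$. Let $u_{2N}=0$, and let $u_1,\dots,u_{2N-1}$ be independent, with
\[
u_{2i-1}\sim\mathrm{Beta}(c_i+1,c_i+1),\qquad u_{2i}\sim\mathrm{Beta}(c_i,c_{i+1}+2).
\]
Then the measure with these canonical moments is $\sum_{i\le N}w_i\delta_{\theta_i}$, where the atoms, in random order, have density proportional to $\prod_{i<j}|\theta_i-\theta_j|^{2c/N}$ on $[0,1]^N$. The weights are independent of the atoms and have the $\mathrm{Dirichlet}(c/N,\dots,c/N)$ law. The atoms are the eigenvalues of the symmetric tridiagonal matrix $S(u)$ with diagonal entries $\zeta_{2i-2}+\zeta_{2i-1}$ and off-diagonal entries $(\zeta_{2i-1}\zeta_{2i})^{1/2}$. Here $\zeta_0=0$, $\zeta_1=u_1$, and $\zeta_i=(1-u_{i-1})u_i$ for $i\ge2$.

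Put $Q(\theta)=\int\log|\theta-x|\,H(dx)$ and $V=2cQ-\log\eta$. Since
\[
Q'(\theta)=\eta(0)\log\theta-\eta(1)\log(1-\theta)+\int_0^1\log|\theta-x|\,\eta'(x)\,dx,
\]
the function $V$ is absolutely continuous, with $V'\in L^2[0,1]$. Let $\Pi_N$ be the law above, reweighted by $\exp\{-\sum_iV(\theta_i)\}$.

\emph{Step 1: $\Pi_N$ converges weakly to $\Pi$.} Under $\Pi_N$, the density of the atoms with respect to $H^{\otimes N}$ is proportional to $e^{\Phi}$, where
\[
\Phi=\frac cN\sum_{i\ne j}\log|\theta_i-\theta_j|-2c\sum_iQ(\theta_i)+cN\int Q\,dH.
\]
The mean of $\Phi$ under $H^{\otimes N}$ is $-c\int Q\,dH\ge0$. By Jensen's inequality, the normalizing constant is at least one.

Let $\mu_N$ be the empirical measure of the atoms, let $\phi_\epsilon(x)=\frac12\log(x^2+\epsilon^2)$, and let $Q_\epsilon=\phi_\epsilon*H$. Then $0\le Q_\epsilon-Q\le C\epsilon$. The identity
\[
\phi_\epsilon(x)=\log\epsilon+\frac12\int_0^\infty(1-e^{-zx^2})e^{-z\epsilon^2}\,\frac{dz}z
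\]
shows that $\iint\phi_\epsilon(\theta-x)\,d(\mu_N-H)^{\otimes2}\le0$. Bounding $\log|x|$ by $\phi_\epsilon(x)$, we obtain
\[
\Phi\le2cN\sup(Q_\epsilon-Q)+c\log(1/\epsilon).
\]
With $\epsilon=1/N$, the density of the atoms with respect to $H^{\otimes N}$ is therefore at most $CN^c$. By Hoeffding's inequality, $\mu_N\to H$ weakly in $\Pi_N$-probability. Given the atoms, the random measure has law $\mathrm{DP}(c,\mu_N)$. The Dirichlet process is weakly continuous in its base measure \citep[Chapter~4]{GV17}, which proves the claim.

\emph{Step 2: regularity.} Changing a single coordinate from $u_j$ to $u_j'$ changes $S(u)$ within a $2\times2$ block if $j$ is odd, and within one row and column if $j$ is even. The change has rank at most two and trace norm at most $C|u_j-u_j'|^{1/2}$. Let $\xi$ be the difference of the two eigenvalue counting functions. Interlacing gives $|\xi|\le2$, and Lidskii's inequality bounds $\int|\xi|$ by the trace norm. Hence $\sum_iV(\theta_i)$ changes by
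\[
\Big|\int_0^1V'\xi\Big|\le\Big(2\int_0^1(V')^2\int_0^1|\xi|\Big)^{1/2}\le C|u_j-u_j'|^{1/4}.
\]
Integrate out $u_{k+1},\dots,u_{2N-1}$. Under $\Pi_N$, the density of $(u_1,\dots,u_k)$ is then the product of the beta densities times a function $g_{k,N}$ that satisfies \eqref{holder}.

Each $g_{k,N}$ has mean one under the product law. So, for fixed $k$, the functions $\log g_{k,N}$ are uniformly bounded and equicontinuous, and a subsequence converges uniformly. The beta densities converge in $L^1$ to the $\beta_j$. Finally, canonical moments are continuous at measures with infinite support, and these have $\Pi$-probability one. Step~1 therefore identifies the limit with the law of $(u_1,\dots,u_k)$ under $\Pi$. \qed

\subsection{Proof of Proposition~\ref{double}}\label{pf:double}

By Proposition~\ref{canon}, the prior density of the first $k$ moments is
\begin{equation}\label{density}
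f_k=g_k(u)\prod_{j\le k}\beta_j(u_j)/R_j.
\end{equation}
We show that this density is essentially constant on $\B(t)$ for some $k$ close to $m$, and that only a short window of further moments matters. Stars denote values at $G^*$.

\emph{Step 1: choice of $k$.} By \eqref{dual}, there is a constant $C_1$ such that
\begin{equation}\label{perturb}
|A_j(G)-A_j^*|,\ |B_j(G)-B_j^*|\le e^{C_1\Lambda}s_j/\sqrt n\qquad(G\in\B(2t),\ j\le m).
\end{equation}
Let $\rho_j=\sqrt n\,e_j^*/s_j$. Then $\rho_j>1$ for $j<m$, and $\rho_m\le1$. Let $k+1\le m$ be the first index with $\rho_{k+1}<e^{(C_1+1)\Lambda}$. If $k+1\le m-1$, then \eqref{basic} gives $1<\rho_{m-1}\le e^{C\Lambda}(C/\sqrt m)^{m-k-2}$. Since $\Lambda\ge\log(m+1)$, in all cases
\begin{equation}\label{window}
m-k\le C\Lambda/\log(m+1).
\end{equation}

Let $G\in\B(2t)$. For $j\le k$, the ratios $A_j(G)/A_j^*$ and $B_j(G)/B_j^*$ are within $e^{-\Lambda}$ of one. By \eqref{holder} and \eqref{density},
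\[
|\log(f_k/f_k^*)|\le Cme^{-\Lambda/4}\le C.
\]
Also, $R_{k+1}=\ell A_kB_k/R_k$ is within a constant factor of $R_{k+1}^*>0$. When $k=0$, we read $f_0=1$ and $R_1=\ell$, and the volumes below equal one.

Put $\sigma=s_{k+1}/(\sqrt nR^*_{k+1})$. Then $\sigma\le C$. This is clear for $k=0$, and otherwise $R_{k+1}^*\ge\ell e_k^*/2$ gives $\sigma\le C\sqrt m/\rho_k$. By \eqref{perturb}, $u_{k+1}(G)$ lies in
\[
U=\{u\in[0,1]:|u-u_{k+1}^*|\le e^{C_1\Lambda}\sigma\},\qquad\text{and}\qquad |U|\ge\sigma/C.
\]

\emph{Step 2: upper bound.} Let $w=f_k^*\,\beta_{k+1}(U)$. Let $\mathcal X(r)\subset\mathbb R^k$ be the set of vectors of the first $k$ moments of measures in $\B(r)$. If $G\in\B(t)$, then $G^*+(r/t)(G-G^*)\in\B(r)$. Together with Step~1 and Proposition~\ref{canon}, this gives
\begin{equation}\label{upper}
\Pi(\B(t))\le Cw\operatorname{vol}\mathcal X(t),\qquad \operatorname{vol}\mathcal X(t)\le(t/r)^m\operatorname{vol}\mathcal X(r).
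\end{equation}

\emph{Step 3: lower bound.} We claim that
\begin{equation}\label{lower}
\Pi(\B(r+1))\ge e^{-C\Xi}\,w\operatorname{vol}\mathcal X(r).
\end{equation}
For $G'\in\B(2t)$ we have $D_{k+1}(G')\le e^{C\Lambda}/\sigma$. The choice of $k$ and \eqref{perturb} give $\sqrt n\,e_{k+1}(G')\le e^{C\Lambda}s_{k+1}$. By \eqref{basic}, it follows that
\[
D_j(G')\le e^{C\Lambda}(C/\sqrt j)^{j-k-1}\le e^{C\Lambda}\qquad(j\ge k+2).
\]
Take $W=\lceil C_2\Lambda/\log(m+1)\rceil$ with $C_2$ large. By \eqref{window}, $k+W\ge m$. The first bound in the last display then gives $D_{k+W+1}\le1/2$ on $\B(2t)$.

Fix $x\in\mathcal X(r)$, and choose $G_k\in\B(r)$ with moment vector $x$. Draw $G$ from $\Pi$, conditionally on its first $k$ moments being $x$. We reveal $u_j(G)$ for $j=k+1,\dots,k+W$ in turn. At step $j$ we seek a measure $G_j$ with the same first $j$ moments as $G$, such that
\[
\sqrt n\|L_{G_j}-L_{G_{j-1}}\|\le1/(2W).
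\]
All these measures lie in $\B(r+1/2)\subset\B(2t)$.

Suppose that $G_{j-1}$ has been found, and that $u'=u_j(G_{j-1})\le1/2$; the other case is symmetric. Let $G^+$ maximize the $j$th moment among measures with the same first $j-1$ moments. The mixture $(1-a)G_{j-1}+aG^+$ has $j$th canonical moment $u'+a(1-u')$. By Lemma~\ref{fiber}, it is close enough to $G_{j-1}$ whenever
\[
0\le a\le a_j:=\min\big[1,\{2WD_j(G_{j-1})\}^{-1}\big].
\]
So step $j$ succeeds if $u_j(G)\in[u',u'+a_j/2]$.

For $j\ge k+2$ we have $a_j\ge e^{-C\Lambda}$. By Proposition~\ref{canon} and Lemma~\ref{beta}, the conditional probability of success is at least $e^{-C\Lambda}$. For $j=k+1$ we have $u'\in U$ and $a_j\ge e^{-C\Lambda}|U|$, so the probability is at least $e^{-C\Lambda}\beta_{k+1}(U)$.

If all $W$ steps succeed, Lemma~\ref{fiber} gives $\sqrt n\|L_G-L_{G_{k+W}}\|\le1/2$, and so $G\in\B(r+1)$. The conditional probability of $\B(r+1)$ is thus at least $e^{-C\Lambda W}\beta_{k+1}(U)$. Since $\Lambda W\le C\Xi$, integration over $x$ proves \eqref{lower}. Part a) follows from \eqref{upper} and \eqref{lower}.

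\emph{Step 4: part b).} By \eqref{window} and \eqref{basic}, $s_m/s_{k+1}\le e^{C\Lambda}$. On $\B(t)$, identity \eqref{range} therefore gives
\[
\frac{\sqrt n\,e_J}{s_m}\ge\frac{e^{-C(m+\Lambda)}}\sigma\prod_{j=k+1}^J\min(u_j,1-u_j).
\]
Raise this to the power $-c/2$. Integrate $u_J,\dots,u_{k+2}$ over $[0,1]$, then $u_{k+1}$ over $U$, and then the first $k$ moments over $\mathcal X(t)$. By Proposition~\ref{canon}, Lemma~\ref{beta} and $|U|\ge\sigma/C$, the result is at most $e^{C(m+\Lambda)}w\operatorname{vol}\mathcal X(t)$. Now apply \eqref{upper} and \eqref{lower} with $r=t-1$. \qed

\section{Proofs: the posterior distribution}\label{appB}

Write $Z_n(G)=\prod_{i\le n}\{1+L_G(Y_i)\}$ for the likelihood ratio.

\subsection{Auxiliary lemmas}

The Gaussian case of the next lemma is due to \citet{JPW23}.

\begin{lem}\label{chi}
For all $G,G'\in\PT$, we have $\int(p_G-p_{G'})^2/p_{G'}\le C\dHe^2(p_G,p_{G'})$.
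\end{lem}

\begin{proof}
Let $q=p_G/p_{G'}$. By \eqref{rule}, $\log q$ is $C$-Lipschitz in $y$, and $q(0)\le C$. Fix a sufficiently large constant $C_3$. Where $q<C_3$, we have $(q-1)^2\le C(\sqrt q-1)^2$.

Let $y_0$ be the smallest $y\ge0$ with $q(y)\ge C_3$, if there is one. Then $q(y_0)\le C$. By \eqref{rule}, for $z\ge0$ the ratio $p_{G'}(y_0+z)/p_{G'}(y_0)$ is at most $h^z/z!$ in the Poisson case, and at most $e^{hz-z^2/2}$ in the Gaussian case. Hence $\int_{y\ge y_0}(q-1)^2p_{G'}\le Cp_{G'}(y_0)$. On $(y_0-1,y_0]$ we have $q\ge2$ and $p_{G'}\ge p_{G'}(y_0)/C$. So $p_{G'}(y_0)\le C\dHe^2(p_G,p_{G'})$. In the Gaussian case, the negative half-line is handled in the same way.
\end{proof}

Now assume the setting of Proposition~\ref{bvm}. Since $d\log d/m\to\infty$, \eqref{tail} gives, for large $m$,
\begin{equation}\label{trunc}
\sum_{j>J}\sqrt j\,\delta_j\|\psi_j\|\le e^{-m},\qquad
\|L_G-L_{G,J}\|+\|\D(L_G-L_{G,J})\|\le Cbe^{-m}.
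\end{equation}
The second bound holds for $G$ and $b$ as in Lemma~\ref{envelope}, and uses Lemma~\ref{bern}.

\begin{lem}\label{lan}
In the setting of Proposition~\ref{bvm}:
\begin{itemize}
\item[a)] uniformly over $\B(4m)$, $\ \log Z_n(G)=n\langle\hat L_J,L_{G,J}\rangle-\frac n2\|L_{G,J}\|^2+o_P(1)$;
\item[b)] uniformly over $\B(4m)$, $\ \|\sqrt{1+L_G}-1-L_G/2\|=o(n^{-1/2})$;
\item[c)] if $S$ is a self-adjoint operator on $E_I$ of norm at most one, then $n\langle\hat L_I,S\hat L_I\rangle$ has variance at most $2m+o(1)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $b=4m/\sqrt n$ and $F=b\sum_j\delta_j|\psi_j|$. By Lemma~\ref{envelope}, $|L_G|\le F$ on $\B(4m)$. Let $\|\cdot\|_4$ be the norm of $L^4(p^*)$, and put $\Gamma=b\sum_j\delta_j\|\psi_j\|_4\ge\|F\|_4$. We first show that
\begin{equation}\label{moments}
n\|F\|^2\le e^{o(m)},\qquad n\Gamma^4\le e^{-m/C}.
\end{equation}
For every $\epsilon>0$ we have $\binom{m+l}l\le(1+\epsilon)^m(1+1/\epsilon)^l$. Hence
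\begin{equation}\label{subexp}
\sum_{l\ge0}C^l\binom{m+l}l(l!)^{-1/4}=e^{o(m)},
\end{equation}
and the first bound in \eqref{moments} follows from \eqref{tail}.

For the Gaussian kernel, $\varphi^4/(p^*)^3\le C\varphi(\cdot+3M_1)$. Under a Gaussian law, hypercontractivity bounds the $L^4$ norm of a polynomial of degree $j$ by $3^{j/2}$ times its $L^2$ norm. So $\|\psi_j\|_4\le C^j/s_j$ and $n\Gamma^4\le C^m/n$. This suffices, because $m=o(\log n)$.

For the Poisson kernel, $\psi_j(y)=0$ for $y>j$, and $|\psi_j(y)|=\{y!(j-y)!\,p^*(y)\}^{-1}\le C/M_j$ for $y\le j$. Thus $\|\psi_j\|_4^2\le C\|\psi_j\|/M_j$. By \eqref{dim},
\[
s_{m-1}/\sqrt n<e_{m-1}(G^*)\le\int(\theta-h_0)^{m-1}dG^*\le(1-h_0/h)^{m-1}M_{m-1}.
\]
For $j\le m$ we have $(s_j/M_j)^2=j!/M_j\le Cm\,(m-1)!/M_{m-1}$. Therefore, for large $m$,
\begin{equation}\label{counts}
\frac1{np^*(j)}\le\frac{Cs_j^2}{nM_j^2}\le e^{-m/C}\qquad(0\le j\le m).
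\end{equation}
It follows that $b\delta_j/M_j\le e^{-m/C}$ for $j\le m$, and that $b\delta_{m+l}/M_{m+l}\le e^{-m/C}C^l\binom{m+l}l$. By \eqref{tail} and \eqref{subexp},
\[
\Gamma\le C\sum_j(b\delta_j\|\psi_j\|)^{1/2}(b\delta_j/M_j)^{1/2}\le n^{-1/4}e^{-m/C+o(m)}.
\]
This proves \eqref{moments}.

For a), \eqref{moments} implies that $\max_iF(Y_i)=o_P(1)$, and that $\E\sum_iF(Y_i)^3\le(n\|F\|^2\,n\Gamma^4)^{1/2}\to0$. So, uniformly,
\[
\log Z_n(G)=\sum_iL_G(Y_i)-\frac12\sum_iL_G(Y_i)^2+o_P(1).
\]
Expanding in the $\psi_j$ and bounding each centered sum by its standard deviation gives
\[
\E\sup_{\B(4m)}\Big|\sum_iL_G(Y_i)^2-n\|L_G\|^2\Big|\le\sqrt n\,\Gamma^2,\qquad
\E\sup_{\B(4m)}\Big|\sum_i(L_G-L_{G,J})(Y_i)\Big|\le4me^{-m}.
\]
Also, $n\|L_G\|^2=n\|L_{G,J}\|^2+o(1)$ by \eqref{trunc}. This proves a). Part b) follows from $|\sqrt{1+L}-1-L/2|\le L^2/2$ and \eqref{moments}.

For c), let $\mathbf f$ be the vector formed by an orthonormal basis of $E_I$. The vectors $\mathbf f(Y_i)$ are independent and centered, with identity covariance. The variance is thus at most $2I+n^{-1}\E|\mathbf f(Y_1)|^4$. By Lemma~\ref{kernel}b), the coefficient of $\psi_j$ in a unit vector of $E_I$ is at most $\delta_j$ in modulus. So $|\mathbf f|\le F/b$, and $n^{-1}\E|\mathbf f(Y_1)|^4\le n\Gamma^4\to0$.
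\end{proof}

\subsection{Proof of Proposition~\ref{contract}}\label{pf:contract}

Let $\B_0=\B(\sqrt m+1)$. For $G\in\B_0$, Lemma~\ref{chi} gives $\E Z_n(G)^{-1}=\{\int(p^*)^2/p_G\}^n\le e^{Cm}$. By Jensen's and Markov's inequalities, for every $z>0$,
\begin{equation}\label{denominator}
\Pr\Big\{\int Z_n\,d\Pi\le e^{-z}\Pi(\B_0)\Big\}\le e^{Cm-z}.
\end{equation}

Consider the shell $\mathcal A=\B(2t)\setminus\B(t)$, with the metric $\sqrt n\|L_G-L_{G'}\|$. Use \eqref{tail} with $d$ a large multiple of $m$. This gives $\sqrt n\|L_G-L_{G,m+d}\|\le t/16$ on $\B(2t)$. Comparing volumes in $E_{m+d}$, we see that a maximal $t/2$-separated subset of $\mathcal A$ has at most $e^{Cm}$ points.

The balls of radius $t/2$ around these points are convex and cover $\mathcal A$. By Lemma~\ref{chi}, each has squared Hellinger distance at least $t^2/(Cn)$ from $p^*$. A convex set of densities at Hellinger distance $\epsilon$ from $p^*$ can be tested against $p^*$ with both errors at most $e^{-n\epsilon^2/2}$ \citep[Appendix~D]{GV17}. Taking the maximum of these tests and using \eqref{denominator}, we get, for a constant $C_4$,
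\[
\E\,\Pi(\mathcal A\mid Y_{1:n})\le e^{Cm-t^2/C_4}+e^{Cm-z}+e^{z-t^2/C_4}\,\frac{\Pi(\B(2t))}{\Pi(\B_0)}.
\]
By Proposition~\ref{double}a), the logarithm of the last ratio is at most $m\log(2t/\sqrt m)+C\{\sqrt m+\log(2t)\}^2$. This is at most $t^2/(4C_4)$ when $t\ge C\sqrt m$. Take $z=t^2/(2C_4)$, and sum over the shells with radii $t,2t,4t,\dots$. \qed

\subsection{Proof of Proposition~\ref{bvm}}\label{pf:bvm}

Write $\sqrt nL_{G,J}=(x,v)$, where $x=\sqrt nX_G\in E_I$ and $v$ lies in the orthogonal complement of $E_I$ in $E_J$. Decompose $\sqrt n\hat L_J=(\hat x,\hat v)$ in the same way. Then $\hat x=\sqrt n\hat L_I$, $\E\|\hat x\|^2=I$ and $\E\|\hat v\|^2=2d$.

The pair $(x,v)$ is an invertible affine function of the first $J$ moments. Its prior density $f(x,v)$ is therefore a constant multiple of $f_J$ in \eqref{density}. By \eqref{trunc}, the numbers $\|(x,v)\|$ and $\sqrt n\|L_G\|$ differ by at most one whenever either is at most $4m$. Put $\lambda=\log m$ and $\omega=(\log m)^{1/4}$.

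\emph{Step 1: the prior is flat in $x$.} Call $G$, or the corresponding pair $(x,v)$, \emph{regular} if $\sqrt n\,e_J(G)\ge s_me^{-\omega m}$. Proposition~\ref{double}b) and Markov's inequality give
\begin{equation}\label{irregular}
\Pi(G\in\B(t),\ G\text{ not regular})\le e^{-\omega m/C}\,\Pi(\B(t))\qquad(2\le t\le4m).
\end{equation}

Let $(x,v)$ be regular, and move $x$ by at most $2m$. The moments of orders $I+1,\dots,J$ do not change. By Lemma~\ref{kernel}b), the moment of order $j\le I$ changes by at most $2me^{C\sqrt m}s_j/\sqrt n$. For $j\le J$, regard $A_j$ and $B_j$ as minima of affine functions of the moments, with coefficients bounded by $C^m$. By \eqref{basic}, they change by at most
\[
C^ms_I/\sqrt n\le C^mm^{-d/2}s_m/\sqrt n.
\]
Before the move, they are at least $C^{-m}e^{-\omega m}s_m/\sqrt n$. Since $d\log m\ge\omega^2m$, their relative change is at most $e^{-m}$ for large $m$.

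In particular, $e_J$ remains positive along the segment, so the moment vector cannot reach the boundary of the moment space. By \eqref{holder} and \eqref{density}, $\log f$ changes by $O(me^{-m/4})$. Let $\mathcal V$ be the compact set of those $v$ for which $(x,v)$ is regular for some $\|x\|\le m$. We have shown that
\begin{equation}\label{flat}
f(x,v)=(1+o(1))f(0,v)\qquad\text{uniformly over }\|x\|\le m,\ v\in\mathcal V.
\end{equation}
Let $\nu(dv)=f(0,v)\mathbf 1_{\mathcal V}(v)\,dv$.

\emph{Step 2: the measure $\nu$ grows slowly.} Take $t=\lambda^2\sqrt m$ and $r=\sqrt m/\lambda$, and let $\Omega$ be the volume of the unit ball of $E_I$. The ball $\B(t)$ contains all $G$ with $v\in\mathcal V$, $\|v\|\le\lambda\sqrt m$ and $\|x\|^2\le(t-1)^2-\lambda^2m$. By \eqref{flat},
\[
\Pi(\B(t))\ge e^{-o(m)}\,\Omega\,t^I\,\nu(\|v\|\le\lambda\sqrt m).
\]
By \eqref{irregular} and \eqref{flat},
\[
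\Pi(\B(r+1))\le(1+o(1))\,\Omega\,(r+2)^I\,\nu(\|v\|\le r+2).
\]
Insert both bounds in Proposition~\ref{double}a). Here $\Xi=o(m)$, $(1+2/r)^I=e^{o(m)}$ and $(t/r)^{m-I}=\lambda^{3d}=e^{o(m)}$. Hence
\begin{equation}\label{slow}
\nu(\|v\|\le\lambda\sqrt m)\le e^{o(m)}\,\nu(\|v\|\le r+2).
\end{equation}

\emph{Step 3: localization.} Let
\[
\mathcal S=\{G:\ \|x\|\le m,\ \|v\|\le\lambda\sqrt m,\ v\in\mathcal V\}\subset\B(4m).
\]
This set contains the regular part of $\B(\lambda\sqrt m-1)$. By Proposition~\ref{contract}, that ball has posterior probability $1-o_P(1)$. By \eqref{irregular} and Proposition~\ref{double}a), its nonregular part has prior mass at most $e^{-\omega m/C}\lambda^me^{o(m)}\Pi(\B_0)$. Since $\log\lambda=o(\omega)$ and $\E Z_n(G)=1$, the bound \eqref{denominator}, with $z$ a large multiple of $m$, shows that this part has posterior probability $o_P(1)$. So $\Pi(\mathcal S\mid Y_{1:n})=1-o_P(1)$.

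\emph{Step 4: conclusion.} By Lemma~\ref{lan}a) and \eqref{flat}, the posterior law of $(x,v)$ on $\mathcal S$ is proportional to
\[
(1+o_P(1))\,e^{-\|x-\hat x\|^2/2}\,dx\ e^{-\|v-\hat v\|^2/2}\,\nu(dv),
\]
with a uniform error term. The law $N(\hat x,\mathrm{Id})$ gives mass $1-o_P(1)$ to $\{\|x\|\le m\}$, which proves a).

Next, $\|\hat v\|+r=o_P(\sqrt m)$. By \eqref{slow}, the posterior probability of $\mathcal S\cap\{\|v\|>\epsilon\sqrt m\}$ is at most $\exp\{-\epsilon^2m/2+o_P(m)\}$ for every $\epsilon>0$.

Finally, \eqref{trunc} gives $\|L_G-L_{G,J}\|\le Ce^{-m}\max(\|L_G\|,n^{-1/2})$ for every $G$. By \eqref{fourth}, the posterior fourth moments of $\|x\|$ and $\|v\|$ are then $O_P(m^2)$. Hence the posterior mean of $\|v\|^2$ is $o_P(m)$, which proves b). By a) and the Cauchy--Schwarz inequality, the posterior mean of $x$ is within $o_P(\sqrt m)$ of $\hat x$. Since $L_{\hat G_n}$ is the posterior mean of $L_G$, this and b) prove c). \qed

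\end{document}
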